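# Self-Calibrating Wasserstein Radii for Distributionally Robust Nodewise Regression in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the radius that robust Wasserstein profile inference prescribes for nodewise regression in high dimension, and we estimate it from the data. When the covariance graph is connected, the profile function equals the squared Bures distance from the sample covariance to the ray through the true covariance. Otherwise that distance is an upper bound. We give explicit functions of the sample eigenvalues that estimate this distance and the Bures error of the sample covariance. Their relative error is polynomially small in an effective dimension. The observations are assumed to be i.i.d. and to satisfy a variance bound for quadratic forms. There is no restriction on the ratio of dimension to sample size, or on the condition number of the covariance.

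## 1 Introduction

Distributionally robust optimization (DRO) minimizes the worst expected loss over a Wasserstein ball around the empirical distribution. The radius of the ball controls the amount of regularization. Blanchet, Kang and Murthy (2019) proposed to take the smallest radius at which, with prescribed confidence, the true parameter is optimal for some distribution in the ball. This is a quantile of a statistic called the *robust Wasserstein profile*.

Wang, Xu and Zhou (2022) brought this principle to variable clustering. They regress each of $d$ variables on the others, guard against a Wasserstein perturbation of the $n$ observations, and cluster the coefficients. A main attraction of their method is that the data choose the regularization. However, their calibration rests on an upper bound for the profile as $n\to\infty$ with $d$ fixed, while their experiments have $d$ comparable to $n$ or larger. They bridge the gap with diagonal approximations. This leaves two questions: how large is the prescribed radius in high dimension, and can it be computed without knowing the covariance?

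The second question concerns more than clustering. When a loss depends only on second moments, a Wasserstein ball acts as a ball of matrices in the Bures distance. To calibrate such a ball, one must learn from a single sample how far the sample covariance is from the truth.

Our contributions are as follows.

- We compute the profile of nodewise regression exactly for every $n$ and $d$ when the covariance graph is connected. The same formula is an upper bound in general (Theorem 1).
- For i.i.d. observations satisfying a variance bound for quadratic forms, we find this quantity and the Bures error of the sample covariance up to a factor $1+O(r^{-c})$ (Theorem 2). Here $r$ is an effective dimension and $c>0$ is an absolute constant. In standardized factor models with idiosyncratic variances bounded below, $r$ is of order $\min(n,d)$.
- Under the same assumption, we estimate both quantities to the same accuracy (Theorem 3). The estimator is a one-dimensional integral over Cauchy location fits to the sample eigenvalues. It has no tuning parameter, and the guarantee is uniform over all dimensions and invertible covariances.

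Theorem 3 is the main result. It yields a radius with coverage tending to one, which is asymptotically the smallest possible when the covariance graph is connected. By contrast, the fixed-dimension recipe can have coverage tending to zero, or be too large by an arbitrary factor.

Section 2 sets up the problem and reviews earlier work. Section 3 presents the results, and Section 4 works out two examples. The proofs are in Appendix A.

## 2 Nodewise Regression and the Wasserstein Profile

### 2.1 Problem setup

Let $x_1,\dots,x_n\in\mathbb R^d$ be the rows of a data matrix $X$. Let $\mathbb P_n$ be their empirical distribution and $S=X^\top X/n$. The true second-moment matrix $\Sigma$ is invertible, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. We call $\Sigma$ *connected* if the graph with edges $\{(i,j):\Sigma_{ij}\ne0\}$ is connected.

The population nodewise regression matrix $B^*$ minimizes
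$$L(B)=\mathbb E\|x-B^\top x\|_2^2\quad\text{subject to}\quad\operatorname{diag}(B)=0 .$$
Its robust version minimizes the worst loss over the ball $\{\mathbb P:W_2^2(\mathbb P,\mathbb P_n)\le\delta\}$, where $W_2$ is the quadratic Wasserstein distance. Wang, Xu and Zhou relax that problem to
$$\min_{\operatorname{diag}(B)=0}\Big\{n^{-1/2}\|X-XB\|_F+\sqrt\delta\,\|I-B\|_2\Big\}.\tag{1}$$

We say that a radius *covers* $B^*$ if $B^*$ is optimal for some distribution in the ball. By the first-order conditions, the threshold for coverage is the profile
$$R_n=\inf\big\{W_2^2(\mathbb P,\mathbb P_n):\ \mathbb E_{\mathbb P}[xx^\top](I-B^*)\text{ is diagonal}\big\}.$$
The target of calibration is the $(1-\alpha)$-quantile $\delta_n^*$ of $R_n$.

**Assumption 1.** We have $x_t=\Sigma^{1/2}\xi_t$, where the $\xi_t$ are i.i.d., $\mathbb E\xi_t\xi_t^\top=I$, and
$$\operatorname{Var}(\xi_t^\top A\xi_t)\le\kappa\|A\|_F^2\quad\text{for all symmetric }A.$$

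The assumption holds whenever $x_t$ is a linear image of independent, centered, unit-variance variables with bounded fourth moments. In particular, it covers multi-factor block models generated by such sources, with arbitrary loadings, factor correlations and idiosyncratic variances. It excludes serial dependence and, in high dimension, a nondegenerate random volatility common to all coordinates.

Define the *effective dimension*
$$r=\frac{\sum_j\min(j,n)\,\lambda_j}{\sum_j\lambda_j}\in[1,n].$$
If $\Sigma$ has unit diagonal and $\Sigma\succeq\gamma I$, then $r\ge\gamma\min(n,d)/2$, however strong the factors are.

### 2.2 A review of radius selection

Profile calibration has been used for regression (Blanchet, Kang and Murthy, 2019) and for portfolio selection (Blanchet, Chen and Zhou, 2022). The limit laws in those papers keep the dimension fixed. So do the limit laws of Rippl, Munk and Sturm (2016) for the Bures error.

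The reduction of Wasserstein balls to second moments goes back to Gelbrich (1990). It underlies the precision matrix estimator of Nguyen, Kuhn and Mohajerin Esfahani (2022). Nietert and Kuhn (2026) treat uncentered and singular matrices.

The closest statistical work comes from random matrix theory. Tiomoko and Couillet (2019) estimate the Bures distance between two population covariances when the dimension is proportional to, and smaller than, the sample sizes. In our problem, one of the two matrices is the sample covariance itself.

For bounded spectra and $d/n$ converging to a positive constant, the leading term in Theorem 2 follows from the Marchenko–Pastur law. In that regime, consistency could also be obtained by first estimating the population spectrum (El Karoui, 2008; Ledoit and Wolf, 2015; Kong and Valiant, 2017). We avoid that deconvolution and obtain a polynomial relative error without either restriction. We know of no earlier guarantee of this kind.

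The idea of evaluating the Marchenko–Pastur equation at empirical arguments is that of Girko's G-estimation; see Mestre (2008). Assumption 1 is a quantitative form of the condition of Bai and Zhou (2008). Cheng and Montanari (2024) give dimension-free resolvent estimates at real arguments, under stronger tail conditions.

## 3 Calibrating the Radius

### 3.1 An exact formula for the profile

For positive semidefinite $S$ and $M$, write
$$F(S,M)=\operatorname{tr}(M^{1/2}SM^{1/2})^{1/2},\qquad \mathcal B(S,M)=\operatorname{tr}S+\operatorname{tr}M-2F(S,M).$$
The square root of $\mathcal B$ is the Bures metric (Bhatia, Jain and Lim, 2019). Set
$$\mathcal B_n=\mathcal B(S,\Sigma),\qquad R_n^\circ=\min_{t\ge0}\mathcal B(S,t\Sigma)=\operatorname{tr}S-\frac{F(S,\Sigma)^2}{\operatorname{tr}\Sigma}.$$

**Theorem 1.** *For any data, $\mathcal B_n$ is the smallest radius whose ball contains a distribution with second-moment matrix $\Sigma$. Moreover, $R_n\le R_n^\circ$, with equality if $\Sigma$ is connected.*

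A disconnected $\Sigma$ may have a smaller profile, but a uniformly valid rule cannot exploit this. Suppose a rule has coverage $1-\alpha$ under every connected Gaussian model. Connected matrices are dense, and Gaussian laws depend continuously on $\Sigma$ in total variation. By Fatou's lemma, the rule is at least $R_n^\circ$ with probability $1-\alpha$ under every Gaussian model with invertible covariance.

### 3.2 The size of the radius

Define
$$\mathrm{df}(y)=\sum_j\frac{\lambda_j^2}{\lambda_j^2+y^2},\qquad \theta(y)=1-\frac{\mathrm{df}(y)}n,\qquad F_*=\frac{4n}{3\pi}\int_0^\infty\big[1-\theta(y)_+^{3/2}\big]\,dy,\tag{2}$$
and put
$$\delta_*=\operatorname{tr}\Sigma-\frac{F_*^2}{\operatorname{tr}\Sigma},\qquad \beta_*=2(\operatorname{tr}\Sigma-F_*).$$
Throughout the paper, $c>0$ is an absolute constant and $C$ depends only on $\kappa$.

**Theorem 2.** *Both $\delta_*$ and $\beta_*$ lie between $r\operatorname{tr}\Sigma/(Cn)$ and $Cr\operatorname{tr}\Sigma/n$. Under Assumption 1, with probability at least $1-Cr^{-c}$,*
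$$\Big|\frac{R_n^\circ}{\delta_*}-1\Big|+\Big|\frac{\mathcal B_n}{\beta_*}-1\Big|\le Cr^{-c}.$$

For connected $\Sigma$ and large $r$, the confidence level therefore has no first-order effect on the prescribed radius. What matters is the deterministic number $\delta_*$, which depends on the unknown spectrum.

### 3.3 A data-driven radius

The radius is computed in four steps.

1. Find the eigenvalues $\ell_1\ge\dots\ge\ell_n$ of the $n\times n$ matrix $XX^\top/n$, including any zeros.
2. For $h>0$, let $\hat x(h)$ be any global minimizer over $x\in\mathbb R$ of $\sum_t\log\big((\ell_t-x)^2+h^2\big)$. Set
$$\hat\theta(h)=\frac1n\sum_{t=1}^n\frac{h^2}{(\ell_t-\hat x(h))^2+h^2}.$$
3. Compute
$$\hat F=\frac{4n}{\pi}\int_0^\infty\Big(1-\sqrt{\hat\theta(h)}\Big)\,dh .$$
4. Return
$$\hat\delta=\operatorname{tr}S-\frac{\hat F^2}{\operatorname{tr}S},\qquad\hat\beta=2(\operatorname{tr}S-\hat F).$$

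In Step 2, $\hat x(h)$ is the maximum likelihood location of a Cauchy distribution with scale $h$. The integral does not depend on how ties are broken.

**Theorem 3.** *Under Assumption 1, for every $n$, $d$ and invertible $\Sigma$, with probability at least $1-Cr^{-c}$,*
$$\Big|\frac{\hat\delta}{R_n^\circ}-1\Big|+\Big|\frac{\hat\beta}{\mathcal B_n}-1\Big|\le Cr^{-c}.$$

The estimator works because two ranges coincide. Formula (2) uses $\theta(y)$ only where it is positive. The first-order condition for $\hat x(h)$ makes the Stieltjes transform of the sample spectrum purely imaginary at $\hat x(h)+ih$, say equal to $i/y$. The Marchenko–Pastur equation then gives $\hat\theta(h)\approx\theta(y)$ and $h\approx y\theta(y)$. As $h$ runs over $(0,\infty)$, the solution of $h=y\theta(y)$ runs over exactly the set where $\theta(y)>0$. Thus the sample reveals all the values that (2) needs.

**Corollary 1.** *Suppose Assumption 1 holds with bounded $\kappa$, and $r\to\infty$. Fix $\varepsilon,\alpha\in(0,1)$.*

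*(a) The radius $(1+\varepsilon)\hat\delta$ covers $B^*$ with probability tending to one.*

*(b) If $\Sigma$ is connected, then $\hat\delta/\delta_n^*\to1$ in probability, and the coverage of $(1-\varepsilon)\hat\delta$ tends to zero.*

*(c) Let $\delta=(1+\varepsilon)\hat\beta$. With probability tending to one, the ball of radius $\delta$ contains a distribution with second-moment matrix $\Sigma$. On that event, every minimizer $\hat B$ of (1) satisfies*
$$\sqrt{L(\hat B)}\le\text{optimal value of (1)}\le\min_{\operatorname{diag}(B)=0}\Big\{\sqrt{L(B)}+2\sqrt\delta\,\|I-B\|_2\Big\}.$$

The first assertion in (c) does not involve nodewise regression. It makes the robust objective an upper bound on the true objective, simultaneously over all decisions, in any problem whose objective depends only on second moments.

The usual preprocessing does not affect these results.

**Proposition 1.** *Suppose in addition that $\mathbb Ex_t=0$ and that $\Sigma$ has unit diagonal. Theorems 2 and 3 and Corollary 1 remain valid if the columns of $X$ are first centered and divided by their sample standard deviations.*

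## 4 Examples

Both examples are asymptotic calculations for Gaussian data. They use the following consequence of (2). If a matrix has exactly $n$ nonzero eigenvalues, all equal to $\lambda$, then
$$F_*=\frac{4n\lambda}{3\pi}\int_0^\infty\Big[1-\frac{y^3}{(1+y^2)^{3/2}}\Big]dy=\frac{8}{3\pi}\,n\lambda .$$
Write $e_0=1-8/(3\pi)\approx0.151$.

**Example 1 (the fixed-dimension recipe).** Let $d=n\to\infty$ and $\Sigma=\gamma I+(1-\gamma)\mathbf 1\mathbf 1^\top$, with $\gamma\in(0,1)$ fixed. This is a connected one-factor model. It differs from $\gamma I$ in one eigenvalue, which changes $\beta_*$ by $O(1)$; see (7) below. Hence
$$\delta_*/d\to2\gamma e_0-\gamma^2e_0^2 .$$

Recipe (b) of Wang, Xu and Zhou takes a quantile of $(4n)^{-1}\sum_{i,j}Z_{ij}^2$. The $Z_{ij}$ are centered Gaussians with variances $1+\hat\rho_{ij}^2$, where $\hat\rho_{ij}$ are the sample correlations. This quantile, divided by $d$, converges in probability to $\{1+(1-\gamma)^2\}/4$.

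At $\gamma=0.95$, the required radius is about $0.267d$ and the recipe gives about $0.251d$. Its coverage therefore tends to zero. At $\gamma=0.1$, the two values are about $0.030d$ and $0.45d$. Their ratio is unbounded as $\gamma\to0$.

**Example 2 (plugging in the sample covariance).** Let $\Sigma=I$, $n\to\infty$ and $d/n\to\infty$. Then $\beta_*/(2d)\to1$. The nonzero eigenvalues of $S$ are all $(1+o_P(1))d/n$. Substituting $S$ for $\Sigma$ in (2) gives the limit $e_0$ instead of $1$. The plug-in radius is about 15% of the required one, whereas $\hat\beta/\mathcal B_n\to1$ in probability.

## 5 Conclusion

For i.i.d. data satisfying Assumption 1 and a large effective dimension, the Bures error of the sample covariance can be estimated to first order from the sample eigenvalues. For connected covariances, so can the profile radius of nodewise regression.

The exponent $c$ produced by our proof is small, and we have not studied finite-sample accuracy numerically. We obtain coverage tending to one, not coverage exactly $1-\alpha$. Finally, we do not claim that the radius calibrated for coverage minimizes prediction or clustering error. These goals can differ even in fixed dimension (Blanchet and Si, 2019).

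## A Proof of Theorems

### A.1 Proof of Theorem 1

We first recall why
$$\min\{W_2^2(\mathbb P,\mathbb P_n):\mathbb E_{\mathbb P}xx^\top=M\}=\mathcal B(S,M).\tag{3}$$
For any coupling $(U,W)$ with $U\sim\mathbb P_n$, positivity of the joint second-moment matrix gives $G:=\mathbb EUW^\top=S^{1/2}OM^{1/2}$ with $\|O\|_2\le1$. The cost is $\operatorname{tr}S+\operatorname{tr}M-2\operatorname{tr}G$, and the largest possible $\operatorname{tr}G$ is $F(S,M)$. For a maximizing $G$, take $W=G^\top S^+U+\zeta$, where $\zeta$ is an independent centered Gaussian with covariance $M-G^\top S^+G$. This attains (3) and proves the first assertion.

Next, $I-B^*$ is $\Sigma^{-1}$ multiplied on the right by an invertible diagonal matrix. So $M(I-B^*)$ is diagonal if and only if $M=\Lambda\Sigma$ for a diagonal $\Lambda$. All the matrices $t\Sigma$ with $t\ge0$ qualify, which gives $R_n\le R_n^\circ$.

Symmetry of $M$ forces $\Lambda_{ii}=\Lambda_{jj}$ whenever $\Sigma_{ij}\ne0$. If $\Sigma$ is connected, $\Lambda$ is therefore scalar, and equality holds. Minimizing $\operatorname{tr}S+t\operatorname{tr}\Sigma-2\sqrt t\,F(S,\Sigma)$ gives the stated expression for $R_n^\circ$. ∎

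### A.2 Notation and preliminary estimates

Put $\tau=\operatorname{tr}\Sigma$, $\omega=r\tau/n$ and $a=\omega/n$, and let $\lambda_j=0$ for $j>d$. For functions, $\|\cdot\|$ denotes the $L^2(0,\infty)$ norm. Since $\omega=\sum_j\min(j/n,1)\lambda_j$,
$$\lambda_j\le2a(n/j)^2\quad(j\le n),\qquad\sum_{j>n}\lambda_j\le na.\tag{4}$$

Let $k_\Sigma(\rho)=\sum_j\lambda_j/(\lambda_j+\rho)$, and let $k_1$ be the sum of its first $n$ terms. With $\#_1(y)=|\{j\le n:\lambda_j>y\}|$, we have
$$k_1(\rho)=\int_0^\infty\frac{\#_1(\rho t)}{(1+t)^2}\,dt,\qquad\|\#_1\|^2=\sum_{j\le n}(2j-1)\lambda_j\le2n^2a .$$
Minkowski's inequality and the bound $k_\Sigma-k_1\le na/\rho$ give
$$\|k_1\|^2\le Cn^2a,\qquad\|\min(1,k_\Sigma/n)\|^2\le Ca.\tag{5}$$

We treat two populations together:
$$(\Xi,b)=(\Sigma,\,C_0a)\qquad\text{or}\qquad(\Xi,b)=(\Sigma^2,\,C_0^2a^2).$$
Write $K=\Xi(\Xi+\rho)^{-1}$ and $k=k(\rho)=\operatorname{tr}K$. Let $c_0\le1/2$ be a small constant depending on $\kappa$, fixed in Lemma 1. We have $\lambda^2/(\lambda^2+s^2)\le2\lambda/(\lambda+s)$. Hence, by (4), a large enough $C_0$ ensures in both cases that
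$$k(b)\le c_0n,\qquad\|\Xi\|_2\le n^4b .$$

Let $V=n^{-1}\sum_t\Xi^{1/2}\xi_t\xi_t^\top\Xi^{1/2}$. This is $S$ in the first case and $\Sigma^{1/2}S\Sigma^{1/2}$ in the second. Let $\nu_n$ be the empirical distribution of the eigenvalues of the corresponding $n\times n$ Gram matrix. For a probability measure $\nu$ on $[0,\infty)$, set
$$g_\nu(z)=\int\frac{d\nu(\ell)}{\ell-z},\qquad m_\nu(z)=\int\frac{\ell\,d\nu(\ell)}{\ell-z}=1+zg_\nu(z).$$
Concavity of $V\mapsto\operatorname{tr}V(V+\rho)^{-1}$ gives $\mathbb Em_{\nu_n}(-\rho)\le k(\rho)/n$.

We use the following standard fact (Silverstein and Bai, 1995). There is a compactly supported probability measure $\mu$ on $[0,\infty)$, with mean $\operatorname{tr}\Xi/n$, such that for $\operatorname{Im}z>0$ the number $w=-1/g_\mu(z)$ is the unique solution in the upper half-plane of
$$z=w\big(1-n^{-1}\operatorname{tr}\Xi(\Xi-w)^{-1}\big).\tag{6}$$
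For $z<0$, continuity and monotonicity show that $-1/g_\mu(z)$ is the unique negative solution. It satisfies $-w\ge-z$, so $m_\mu(-\rho)=k(-w)/n\le k(\rho)/n$.

**Conventions.** Let $\eta=r^{-1/p_0}$ for a large absolute constant $p_0$. We write $U\lesssim U'$ when $U\le C\eta^{-p}U'$ for an absolute $p$ that does not depend on $p_0$. Finitely many such exponents occur, and we take $p_0$ to exceed each by at least two. Thus a quantity that is $\lesssim1/r$, or $\lesssim1/n$, is at most $C\eta^2$. By enlarging $C$ in the probability bounds, we may assume that $r$, and hence $n$, is large.

Call $z$ *admissible* if $z=\rho e^{i\eta}$ or $z=-\rho$, with $\rho\ge\eta^3b$. For such $z$,
$$k(\rho)\le\eta^{-3}n,\qquad|\ell-z|\ge\sin(\eta/2)(\ell+\rho)\quad(\ell\ge0).$$
The variance bound of Assumption 1 extends to complex matrices by symmetrizing and separating real and imaginary parts.

### A.3 A dimension-free resolvent estimate

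**Lemma 1.** *Let $V'$ be $V$ with at most two summands deleted, and let $z$ be admissible. Define*
$$Q=(\Xi+\rho)^{1/2}(V'-z)^{-1}(\Xi+\rho)^{1/2},\qquad A=K^{1/2}QK^{1/2}.$$
*Then $\|Q\|_2\le Cn^8$ always, and $\|Q\|_2\lesssim1$ outside an event of probability $e^{-n/C}$. Consequently, $\mathbb E\|Q\|_2^4\lesssim1$ and $\mathbb E\|A\|_F^4\lesssim k^2$.*

*Proof.* We use a truncation argument of the kind in Koltchinskii and Mendelson (2015). Let $K_b=\Xi(\Xi+b)^{-1}$, and let $n'\ge n/2$ be the number of retained observations. For a unit vector $v$, the variable $U=v^\top K_b^{1/2}\xi$ satisfies $\mathbb EU^4\le1+\kappa$.

Put $M=2(1+\kappa)$ and $\phi(U)=\min(U^2,M)$. Then $\mathbb EU^2-\mathbb E\phi(U)\le\mathbb EU^4/(4M)\le1/8$. By symmetrization and contraction,
$$\mathbb E\sup_{\|v\|_2=1}\Big[\mathbb E\phi(U)-\frac1{n'}\sum_t\phi(U_t)\Big]\le4\sqrt{Mk(b)/n'}\le\frac18,$$
provided $c_0$ is small. The bounded differences inequality shows that the supremum is at most $3/8$ with probability at least $1-e^{-n/C}$.

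On that event, $\frac1{n'}\sum_tU_t^2\ge v^\top K_bv-1/2$ for every unit $v$. Therefore $V'+b\succeq(\Xi+b)/4$, and hence $V'+\rho\succeq\eta^3(\Xi+\rho)/4$.

Since $\|(V'+\rho)(V'-z)^{-1}\|_2\le C/\eta$, this gives $\|Q\|_2\lesssim1$. Without the event, we still have $\|Q\|_2\le C\eta^{-1}(1+\|\Xi\|_2/\rho)\le Cn^8$. Finally, $\|A\|_F\le\|Q\|_2\sqrt k$. ∎

**Lemma 2.** *For admissible $z$, $\ |\mathbb Em_{\nu_n}(z)-m_\mu(z)|\lesssim k(\rho)/n^2$.*

*Proof.* Let $A_0=\Xi^{1/2}(V-z)^{-1}\Xi^{1/2}$. Let $A$ and $A'$ be the same matrix with the first summand, respectively the first two summands, deleted. Write $\xi=\xi_1$ and $q=\xi^\top A\xi/n$. The Sherman–Morrison formula gives
$$A-A_0=\frac{A\xi\xi^\top A}{n(1+q)}.$$
Also, $(1+q)^{-1}$ is $-z$ times the first diagonal entry of the resolvent of the Gram matrix. Hence $|1+q|^{-1}\lesssim1$. Define
$$\chi=\mathbb E(1+q)^{-1}=-z\,\mathbb Eg_{\nu_n}(z),\qquad\tilde w=z/\chi,\qquad P=\tilde w(\Xi-\tilde w)^{-1}.$$

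*Bounds on $\chi$ and $P$.* If $z=\rho e^{i\eta}$, all the numbers $1/(\ell-z)$ have arguments in $(0,\pi-\eta]$. Thus $\arg\tilde w\in[\eta,\pi)$ and $\|P\|_2\lesssim1$. Projecting on the bisector of this cone gives
$$|\chi|\ge\sin(\eta/2)\,\mathbb E\int\frac{\rho\,d\nu_n}{\ell+\rho}\ge\sin(\eta/2)\,\eta^3\big(1-k(b)/n\big).$$
So $|\chi|^{-1}\lesssim1$. If $z=-\rho$, then $\tilde w<0$ and the same bounds hold.

*The approximate equation.* Take traces and expectations in the identity
$$z(V-z)^{-1}-P=(V-z)^{-1}(\chi\Xi-V)P.$$
This yields
$$\mathcal E:=n\mathbb Em_{\nu_n}(z)-\operatorname{tr}\Xi(\Xi-\tilde w)^{-1}=\chi\,\mathbb E\operatorname{tr}P(A_0-A)-\operatorname{Cov}\big(\xi^\top PA\xi,\ (1+q)^{-1}\big),$$
where the covariance is taken without complex conjugation. The first term has modulus $\lesssim\mathbb E\|A\|_F^2/n\lesssim k/n$.

For any deterministic $P'$ with $\|P'\|_2\le1$, the Efron–Stein inequality and Sherman–Morrison give
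$$\operatorname{Var}(\operatorname{tr}P'A)\lesssim n^{-1}\mathbb E\|A'\xi_2\|_2^4\lesssim k^2/n\lesssim k .$$
Together with Assumption 1 and Lemma 1, this gives $\operatorname{Var}(\xi^\top P'A\xi)\lesssim k$. Comparing with an independent copy, we also get
$$\operatorname{Var}\big((1+q)^{-1}\big)\lesssim\operatorname{Var}(q)\lesssim k/n^2 .$$
By Cauchy–Schwarz, $|\mathcal E|\lesssim k/n$.

*Stability.* By the definition of $\mathcal E$, the number $\tilde w$ solves (6) exactly at $\tilde z=z+\tilde w\mathcal E/n$. We have $|\tilde z-z|\lesssim\rho k/n^2\lesssim\rho/n$, so $|\tilde z-z|\le\eta\rho/10$. Hence $\tilde z$ lies in the upper half-plane in the first case, and is negative in the second.

Uniqueness in (6) gives $\mathbb Eg_{\nu_n}(z)=g_\mu(\tilde z)$. On the segment from $z$ to $\tilde z$, we have $|g_\mu'|\lesssim\rho^{-2}$. Therefore
$$|\mathbb Em_{\nu_n}(z)-m_\mu(z)|=\rho\,|g_\mu(\tilde z)-g_\mu(z)|\lesssim k/n^2.\qquad∎$$

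### A.4 Proof of Theorem 2

**Step 1: the deterministic quantities.** Since $\tau=\frac2\pi\int_0^\infty\mathrm{df}(y)\,dy$,
$$\beta_*=\frac{4n}\pi\int_0^\infty\psi\big(\mathrm{df}(y)/n\big)\,dy,\qquad\psi(u)=\int_0^u\big(1-\sqrt{(1-v)_+}\big)\,dv.\tag{7}$$
Here $\min(u,1)/2\le\psi'(u)\le\min(u,1)$, so $\psi(u)$ is comparable to $u\min(u,1)$.

For the lower bound, use $\mathrm{df}(y)\ge|\{j:\lambda_j\ge y\}|/2$. This gives $\beta_*\ge\omega/C$.

For the upper bound, split $\mathrm{df}/n=u_1+u_2$ into its first $n$ terms and the rest. We have $\psi(u_1+u_2)\le4u_1^2+2u_2$ and $u_1\le2k_1/n$. So (4) and (5) give $\beta_*\le C\omega$. Since $0\le F_*\le\tau$, we also have $\beta_*/2\le\delta_*\le\beta_*$.

Let $y_0=\inf\{y>0:\theta(y)>0\}$. Both $y\theta(y)$ and $y\sqrt{\theta(y)}$ increase from $0$ to $\infty$ on $(y_0,\infty)$. Also, $y(1-\theta(y))\to0$ as $y\to\infty$. Integration by parts over $(y_0,\infty)$ gives
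$$F_*=\frac{2n}\pi\int y\sqrt\theta\,d\theta=\frac{2n}\pi\int(1-\theta)\,d(y\sqrt\theta)=\frac{4n}\pi\int(1-\sqrt\theta)\,d(y\theta).\tag{8}$$

**Step 2: the mean.** Take $\Xi=\Sigma^2$. Then
$$F(S,\Sigma)=\operatorname{tr}V^{1/2}=\frac{2n}\pi\int_0^\infty m_{\nu_n}(-s^2)\,ds .$$
Put $z=-s^2$ and $w=-y^2$ in (6). This gives $s=y\sqrt{\theta(y)}$ and $m_\mu(-s^2)=1-\theta(y)$. By (8), the same integral for $\mu$ equals $F_*$.

Let $s_0=\eta^{3/2}\sqrt b$. For $s<s_0$, both integrands lie in $[0,1]$, so this range contributes at most $C\eta\omega$ to the difference. For $s\ge s_0$, Lemma 2 bounds the contribution by
$$\lesssim n^{-1}\int_0^\infty k(s^2)\,ds=\frac{\pi\omega}{2r}.$$
As $\mathbb E\operatorname{tr}S=\tau$, we conclude that $|\mathbb E\mathcal B_n-\beta_*|\le C\eta\omega$.

**Step 3: fluctuations.** Still with $\Xi=\Sigma^2$, and with $\rho=s^2$, define
$$E_s=(\Xi+\rho)^{-1/2}(V-\Xi)(\Xi+\rho)^{-1/2},\qquad Y_s=\operatorname{tr}E_s-\log\det(I+E_s).$$
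The identity $\int_0^\infty\log(1+\lambda^2/s^2)\,ds=\pi\lambda$ gives
$$\mathcal B_n=\frac2\pi\int_0^\infty Y_s\,ds .$$

Fix $s\ge s_0$. Delete observation $t$, and denote the resulting quantities by $E'$, $Y'$, $Q$ and $A$. Then $Q=(I+E')^{-1}$. Put $q=\xi_t^\top A\xi_t/n$ and $\bar q=\operatorname{tr}A/n$, both nonnegative. We have
$$Y_s-Y'=\xi_t^\top K\xi_t/n-\log(1+q).$$
By Taylor's theorem, the right side is the sum of three terms:

- a function of the other observations;
- $(\xi_t^\top D\xi_t-\operatorname{tr}D)/n$, where $D=K-A/(1+\bar q)$;
- a remainder of modulus at most $(q-\bar q)^2/2$.

Expand $Y_s-\mathbb EY_s$ in Doob martingale differences. The first term cancels. Bounding the second in $L^2$ and the third in $L^1$, we obtain
$$\mathbb E|Y_s-\mathbb EY_s|\le\big(\kappa\,\mathbb E\|D\|_F^2/n\big)^{1/2}+\kappa\,\mathbb E\|A\|_F^2/n .$$

Now $\|D\|_F\le\|K-A\|_F+\bar q\|A\|_F$, and $K-A=K^{1/2}QE'K^{1/2}$. Independence and $\mathbb E(\xi^\top K\xi)^2\le(1+\kappa)k^2$ give $\mathbb E\|E'\|_F^2\le Ck^2/n$. On the good event of Lemma 1, $\|K-A\|_F\lesssim\|E'\|_F$. On its complement, $\|K-A\|_F\le Cn^8k$. Moreover,
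$$\mathbb E\,\bar q^2\|A\|_F^2\le\mathbb E\|Q\|_2^4\,k^3/n^2\lesssim k^2/n .$$
Hence $\mathbb E\|D\|_F^2\lesssim k^2/n$ and $\mathbb E|Y_s-\mathbb EY_s|\lesssim k/n$. As in Step 2, the integral over $s\ge s_0$ is at most $C\eta\omega$.

For $s<s_0$, we treat the two parts of $Y_s$ separately. The integral of $\operatorname{tr}E_s$ is an average of $n$ centered quadratic forms with matrix $W=\int_0^{s_0}K\,ds$. Its eigenvalues are at most $\min(s_0,\pi\lambda_j/2)$, so
$$\|W\|_F^2\le Cs_0^2k(s_0^2)\le Cbk(b)\le Cbn .$$
The standard deviation of this part is therefore at most $Ca$.

Up to a constant and a sign, the other part is the nonnegative variable $\log\det(I+V/s^2)$. Since $\operatorname{rank}V\le n$, concavity and (4) give
$$\mathbb E\log\det(I+V/s^2)\le\log\det(I+\Xi/b)+n\log(b/s^2)\le Cn+n\log(b/s^2).$$
The integral over $(0,s_0)$ is at most $C\eta\omega$. Combining the bounds,
$$\mathbb E|\mathcal B_n-\beta_*|\le C\eta\omega.\tag{9}$$

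**Step 4: the profile.** Let $T=\operatorname{tr}S-\tau$, so that $\mathbb ET^2\le\kappa\tau^2/n$. Direct calculation gives
$$R_n^\circ=\mathcal B_n-\frac{(\mathcal B_n-T)^2}{4\tau},\qquad\delta_*=\beta_*-\frac{\beta_*^2}{4\tau}.$$
With probability at least $1-C\sqrt\eta$, we have both $|\mathcal B_n-\beta_*|\le\sqrt\eta\,\omega$ and $T^2\le\sqrt r\,\tau^2/n$. The second bound implies $|T|/\tau\le r^{-1/4}$ and $T^2/\tau\le\omega/\sqrt r$. Since $\omega\le\tau$, it follows that $|R_n^\circ-\delta_*|\le C\sqrt\eta\,\omega$. Step 1 turns these bounds into relative errors. ∎

### A.5 Proof of Theorem 3

In this subsection, $\Xi=\Sigma$. For a probability measure $\nu$ on $[0,\infty)$, write $f_\nu(\ell)=\nu((\ell,\infty))$. For $f\in L^1\cap L^2(0,\infty)$, define
$$\mathcal C_f(z)=\int_0^\infty\frac{f(\ell)}{\ell-z}\,d\ell .$$
We first show that $f_{\nu_n}$ is close to $f_\mu$ in $L^2$. We then show that the estimator is Hölder continuous in that norm and exact at $\mu$.

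**Lemma 3.** *We have $\|f_\mu\|^2\le Ca$ and $\mathbb E\|f_{\nu_n}-f_\mu\|^2\le C\eta a$.*

*Proof.* The inequality $f_\nu(\rho)\le2m_\nu(-\rho)$ and (5) bound both $\|f_\mu\|^2$ and $\|\mathbb Ef_{\nu_n}\|^2$ by $Ca$.

Replace observation $t$ by zero. By interlacing, $f_{\nu_n}$ decreases pointwise by at most $1/n$. The integral of the decrease is $\|x_t\|_2^2/n^2$. The Efron–Stein inequality therefore gives
$$\mathbb E\|f_{\nu_n}-\mathbb Ef_{\nu_n}\|^2\le\tau/n^2=a/r .$$

To bound the bias, let $f$ be nonnegative and nonincreasing. Then
$$\|f(t\,\cdot)-f\|^2\le|1-1/t|\,\|f\|^2,$$
because $(u-v)^2\le u^2-v^2$ for $u\ge v\ge0$. Also,
$$\frac1\pi\operatorname{Im}\mathcal C_f(\rho e^{i\eta})=\int_0^\infty f(\rho t)\frac{\sin\eta}{\pi|t-e^{i\eta}|^2}\,dt .$$
This kernel has mass $1-\eta/\pi$, and its integral against $|1-1/t|^{1/2}$ is at most $C\sqrt\eta$. By Minkowski's inequality, the left side is within $C\sqrt\eta\|f\|$ of $f$ in $L^2(d\rho)$.

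It remains to bound $\mathcal C_f$ on this ray for $f=\mathbb Ef_{\nu_n}-f_\mu$. Let
$$\Delta(\rho)=|\mathbb Em_{\nu_n}(\rho e^{i\eta})-m_\mu(\rho e^{i\eta})| .$$
We have $z\mathcal C_{f_\nu}'(z)=-m_\nu(z)$, and $\mathcal C_f$ vanishes at infinity along the ray. Hence
$$|\mathcal C_f(\rho e^{i\eta})|\le\int_\rho^\infty\Delta(t)\,\frac{dt}t .$$
By Hardy's inequality, the $L^2$ norm of the right side is at most $2\|\Delta\|$.

For $\rho<\eta^3b$, use $\Delta\le C/\eta$. For larger $\rho$, Lemma 2 gives $\Delta\lesssim n^{-1}\min(1,k_\Sigma/n)$. By (5), $\|\Delta\|^2\le C\eta a$, which completes the proof. ∎

We now extend the estimator to a compactly supported probability measure $\nu$ on $[0,\infty)$. Let $x_\nu(h)$ minimize
$$\Phi_\nu(x,h)=\frac12\int\log\Big(1+\frac{(\ell-x)^2}{h^2}\Big)\,d\nu(\ell)$$
over $x\in\mathbb R$, and define
$$u_\nu(h)=\int\frac{(\ell-x_\nu(h))^2}{(\ell-x_\nu(h))^2+h^2}\,d\nu(\ell),\qquad\mathcal D(\nu)=\int\ell\,d\nu-\frac4\pi\int_0^\infty\big(1-\sqrt{1-u_\nu}\big)\,dh .$$
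Then $\hat\beta=2n\mathcal D(\nu_n)$.

**Lemma 4.** *For two such measures, put $\sigma=\|f_\nu\|+\|f_{\nu'}\|$ and $\Delta=\|f_\nu-f_{\nu'}\|$. Then*
$$|\mathcal D(\nu)-\mathcal D(\nu')|\le C\sigma^{11/6}\Delta^{1/6}.$$

*Proof.* **Step 1: another expression for $\mathcal D$.** Let
$$N_\nu(h)=\min_x\Phi_\nu(x,h),\qquad J_\nu(h)=\Phi_\nu(0,h)-N_\nu(h).$$
As a function of $h^{-2}$, $N_\nu$ is a minimum of concave functions. It is therefore concave, and $h^2u_\nu(h)/2$ is a supergradient. Consequently, $h^2u_\nu(h)$ is nondecreasing in $h$, and
$$u_\nu=-h\,\frac{dN_\nu}{dh}\quad\text{almost everywhere}.$$
In particular, the choice of minimizer does not affect $\mathcal D$.

Since $0\le N_\nu\le\Phi_\nu(0,\cdot)$, integration by parts gives $\int u_\nu=\int N_\nu$. Also, $\int\ell\,d\nu=\frac2\pi\int\Phi_\nu(0,h)\,dh$. Set $\vartheta(u)=(1-\sqrt{1-u})^2$, so that $2(1-\sqrt{1-u})=u+\vartheta(u)$. We obtain
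$$\mathcal D(\nu)=\frac2\pi\int_0^\infty\big[J_\nu(h)-\vartheta(u_\nu(h))\big]\,dh.\tag{10}$$

**Step 2: a bound uniform in $x$.** Extend $f$ by zero to the negative axis, and let $\hat f$ be its Fourier transform. For $\operatorname{Im}z>0$, we have $\mathcal C_f(z)=i\int_0^\infty\hat f(t)e^{itz}\,dt$. Thus
$$\sup_x\big\{|\mathcal C_f(x+ih)|+h|\mathcal C_f'(x+ih)|\big\}\le M_f(h):=2\int_0^\infty|\hat f(t)|e^{-ht/2}\,dt .$$
The Laplace transform is bounded on $L^2(0,\infty)$, so Plancherel's theorem gives $\|M_f\|\le C\|f\|$.

Write $f=f_\nu$ and $\tilde f=f_{\nu'}$. Integration by parts gives
$$\Phi_\nu(x,h)=\tfrac12\log(1+x^2/h^2)+\operatorname{Re}\mathcal C_f(x+ih).\tag{11}$$
It follows that
$$|N_\nu-N_{\nu'}|\le M_{f-\tilde f},\qquad u_\nu\le2N_\nu\le2M_f.\tag{12}$$

**Step 3: the term $J$.** Put $t=|x_\nu(h)|/h$. Comparing the minimizer with $x=0$ in (11) gives
$$\tfrac12\log(1+t^2)\le M_f(h)\min(2,t).$$
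Therefore $\min(2,t)\le5M_f(h)$. The same argument applies to $\nu'$.

The difference $\Phi(0,h)-\Phi(x,h)$ changes by at most $M_{f-\tilde f}(h)\min(2,|x|/h)$ when $\nu$ is replaced by $\nu'$. Evaluating at the two minimizers, we find
$$|J_\nu-J_{\nu'}|\le5(M_f+M_{\tilde f})M_{f-\tilde f}.$$
The integral of the right side is at most $C\sigma\Delta$.

**Step 4: the term $\vartheta$.** Let $0\le t\le1$. Step 1 gives $u_\nu(e^th)\ge e^{-2t}u_\nu(h)$. Hence
$$\|u_\nu(e^t\cdot)-e^{-2t}u_\nu\|^2\le(e^{-t}-e^{-4t})\|u_\nu\|^2,$$
and so $\|u_\nu(e^t\cdot)-u_\nu\|\le C\sqrt t\,\sigma$. For $0<\varepsilon\le1$,
$$\frac{N_\nu(h)-N_\nu(e^\varepsilon h)}\varepsilon=\frac1\varepsilon\int_0^\varepsilon u_\nu(e^th)\,dt .$$
Together with (12), this yields
$$\|u_\nu-u_{\nu'}\|\le C(\sqrt\varepsilon\,\sigma+\Delta/\varepsilon).$$
We may assume $0<\Delta\le\sigma$. Taking $\varepsilon=(\Delta/\sigma)^{2/3}$ gives the bound $C\sigma^{2/3}\Delta^{1/3}$.

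For $u,v\in[0,1]$, separate the cases $u+v\le1/2$ and $u+v>1/2$ to see that
$$|\vartheta(u)-\vartheta(v)|\le(u+v)\,|\sqrt{1-u}-\sqrt{1-v}|\le\sqrt2\,(u+v)^{3/2}|u-v|^{1/2}.$$
By Hölder's inequality,
$$\int|\vartheta(u_\nu)-\vartheta(u_{\nu'})|\le C\sigma^{3/2}\|u_\nu-u_{\nu'}\|^{1/2}\le C\sigma^{11/6}\Delta^{1/6}.$$
The lemma follows from (10). ∎

**Lemma 5.** *We have $2n\mathcal D(\mu)=\beta_*$.*

*Proof.* Let $z=x_\mu(h)+ih$. The first-order condition is $\operatorname{Re}g_\mu(z)=0$. Hence $g_\mu(z)=i/y$ for some $y>0$, and $w=iy$ solves (6).

The imaginary part of (6) is $h=y\theta(y)$, which determines $y\in(y_0,\infty)$. Moreover,
$$1-u_\mu(h)=h\operatorname{Im}g_\mu(z)=h/y=\theta(y).$$
The last expression in (8) now gives $n\mathcal D(\mu)=\tau-F_*$. ∎

We can now finish the proof. By Lemma 3, $\|f_{\nu_n}-f_\mu\|^2\le\sqrt\eta\,a$ with probability at least $1-C\sqrt\eta$. On this event, Lemmas 4 and 5 give
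$$|\hat\beta-\beta_*|\le C\eta^{1/24}\omega .$$
Next, $\hat\delta=\hat\beta-\hat\beta^2/(4\operatorname{tr}S)$. Step 4 of Section A.4 gives $|\operatorname{tr}S/\tau-1|\le r^{-1/4}$ with probability at least $1-C\sqrt\eta$. Since $\beta_*\le2\tau$, we obtain
$$|\hat\delta-\delta_*|\le C\eta^{1/24}\omega .$$
Theorem 2 completes the proof. ∎

### A.6 Proof of Corollary 1

Parts (a) and (b), and the first assertion of (c), follow directly from Theorems 1–3.

For the remaining assertion, apply the triangle inequality in $L^2$ to the optimal coupling in (3). For every $B$, this gives
$$\Big|\sqrt{L(B)}-n^{-1/2}\|X-XB\|_F\Big|\le\sqrt{\mathcal B_n}\,\|I-B\|_2 .$$
Suppose $\delta\ge\mathcal B_n$. Applying this bound at $\hat B$ gives the first inequality in (c). Applying it at an arbitrary feasible $B$ gives the second. ∎

### A.7 Proof of Proposition 1

Let $\tilde X$ be the processed matrix, with any constant column replaced by zero. Put $\varepsilon^2=\|\tilde X-X\|_F^2/n$.

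Centering moves column $j$ by $\sqrt n\,|\bar x_j|$. Rescaling moves it by at most $\sqrt n\,(|S_{jj}-1|+|\bar x_j|)$. Hence $\mathbb E\varepsilon^2\le Cd/n=C\omega/r$. With probability at least $1-C/\sqrt r$, we have $\varepsilon^2\le\omega/\sqrt r$.

Coupling the rows and applying (3) shows that the Bures distance between the two sample matrices is at most $\varepsilon$. Therefore $\sqrt{\mathcal B_n}$, $\sqrt{R_n^\circ}$ and $\sqrt{\operatorname{tr}S}$ each change by at most $\varepsilon$. This proves Theorem 2 for $\tilde X$.

Let $f$ and $\tilde f$ be the survival functions of the two sample spectra. We have
$$f(\ell)^2=n^{-2}\sum_{j\le n}(2j-1)\mathbf 1\{\ell_j>\ell\},$$
and likewise for $\tilde f$. Mirsky's inequality gives $\sum_j(\ell_j^{1/2}-\tilde\ell_j^{1/2})^2\le\varepsilon^2$. By Cauchy–Schwarz,
$$\|f-\tilde f\|^2\le\int|f^2-\tilde f^2|\le\frac1{n^2}\sum_j(2j-1)|\ell_j-\tilde\ell_j|\le\sqrt{2/n}\;\varepsilon\,(\|f\|+\|\tilde f\|).$$
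On the event used in Section A.5, $\|f\|^2\le Ca$. Using $\|\tilde f\|\le\|f\|+\|f-\tilde f\|$, we obtain $\|f-\tilde f\|^2\le Car^{-1/4}$.

Lemma 4 then gives Theorem 3 for $\tilde X$. Theorem 1 and the inequality in Section A.6 hold for any data matrix, so Corollary 1 follows as well. ∎
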